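# Bounded Heat Kernels that Do Not Approximate the Bayes Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steinwart, Hush, and Scovel used unique continuation for the heat equation to show that Gaussian kernels approximate the Bayes risk on all of $\mathbb R^d$. We ask whether the heat kernel of every complete Riemannian manifold does so. This is true under a quadratic lower bound on the Ricci curvature, but false in general. In each dimension $d\ge2$ we construct a complete manifold of finite volume, a bounded heat kernel on it, and a noise-free classification problem for which no function in the reproducing kernel Hilbert space beats the zero function under any convex margin-based loss. On this manifold, two Brownian motions with mutually singular initial laws have exactly the same law after a finite time.

## 1 Introduction

Given a loss $L$ and a distribution $\mathrm P$ on $X\times Y$, write $\mathcal R_{L,\mathrm P}(f):=\int L(x,y,f(x))\,d\mathrm P(x,y)$. Following [1], a function class is *$(L,\mathrm P)$-rich* if its infimal risk equals the Bayes risk $\mathcal R^*_{L,\mathrm P}$, the infimum over all measurable functions. A kernel method can only be $L$-risk consistent if its reproducing kernel Hilbert space (RKHS) is rich.

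The main non-compact example in [1] is the Gaussian kernel. By [1, Thm. 4], its integral operator is injective for every finite measure on $\mathbb R^d$. The proof reads the Gaussian as a heat kernel and argues that a heat flow which vanishes at one time must have vanished before. Heat kernels are also used for learning on manifolds [2], and nothing in this argument looks Euclidean. We therefore ask:

*Is the RKHS of the heat kernel of a complete Riemannian manifold rich for all distributions, at least when the kernel is bounded?*

The general theory [3, 4] relates such questions to the injectivity of the kernel on signed measures, but does not decide them. Universality of heat kernels on symmetric spaces was obtained in [5] by harmonic analysis. If the Ricci curvature is bounded below by a constant, solutions of at most Gaussian growth are analytic in time [6], which gives backward uniqueness. The familiar examples of non-uniqueness, such as Tychonoff's and the integrable ones in [7], are not orbits of the heat semigroup, so they say nothing about the kernel. To our knowledge, it was not known whether this semigroup can fail to be injective on finite measures.

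We give a positive answer under a quadratic curvature bound, and then show that in general the answer is negative. Section 2 fixes notation and quotes two tools. Section 3 states the results, and Section 4 contains the proofs.

## 2 Preliminaries: Heat Kernels and their RKHSs

All manifolds are connected and have no boundary. We write $k_t$ for the minimal heat kernel of a manifold $M$, $H_t$ for its RKHS, and $S_t$ for the heat semigroup. For a finite signed measure $\nu$ we put $S_t\nu:=\int k_t(\cdot,x)\,d\nu(x)\in L_1(M)$. Unmarked norms are $L_2$-norms.

For $\Phi_t(x):=k_t(x,\cdot)$, the quantity $\|\Phi_t(x)\|^2=k_{2t}(x,x)$ is non-increasing in $t$. Since $\Phi_{t/2}$ is a feature map of $k_t$, we have $H_t=S_{t/2}L_2(M)$. By the spectral theorem, $S_t$ is injective on $L_2(M)$. The Dirichlet heat kernels of an exhaustion increase to $k_t$, and $S_t1=1$ if $M$ is complete and has finite volume [8].

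A loss is a *$\mathrm P$-integrable Nemitski loss of order $p$* if $L(x,y,t)\le b(x,y)+c|t|^p$ with $b\in L_1(\mathrm P)$. If such a loss is continuous in $t$ and $1\le p<\infty$, every dense subset of $L_p(\mathrm P_X)$ is rich [1, Thm. 3].

By a *closed surface* we mean a compact two-dimensional manifold with a Lipschitz Riemannian metric. Its *Lipschitz bounds* are the ellipticity and Lipschitz constants of the metric in a fixed atlas. We write $(e_j)$ for an orthonormal eigenbasis of $-\Delta$, $(\lambda_j)$ for the eigenvalues, and
$$Z:=\int\|\Phi_1(x)\|^2dx=\sum_je^{-2\lambda_j}\ge1 .$$

**Propagation of smallness.** Let $G'$ be a connected open subset of a closed surface, $G\subset G'$ be compact, and $\omega\subset G$ be a disc. Every $H^1$-solution of $\partial_\zeta^2U+\Delta U=0$ on $G'\times(0,5)$ with $U(\cdot,0)=0$ and $\partial_\zeta U(\cdot,0)=u$ satisfies
$$\sup_{G\times[2,3]}(|U|+|\nabla U|)\le C\|u\|_{L_2(\omega)}^{\theta}\big(\|u\|_{L_2(\omega)}+\|U\|_{L_2(G'\times(0,5))}\big)^{1-\theta}.\tag{1}$$
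Here $C$ and $\theta\in(0,1)$ depend only on the sets and the Lipschitz bounds. This is [9, Thm. 1.7] in one chart, followed by finitely many three-spheres inequalities [9, Thm. 1.10] and the interior $C^1$-estimate [10, Ch. 8].

**Null controllability** [11, 12]. Suppose that an open subset $\omega$ of a closed surface satisfies the *spectral inequality*
$$\|u\|\le Ce^{C\sqrt\lambda}\|u\|_{L_2(\omega)},\qquad \lambda\ge1,\quad u\in\operatorname{span}\{e_j:\lambda_j\le\lambda\}.\tag{2}$$
Then for all $T>0$ and $w\in L_2$ there is a $g\in L_2(\omega\times(0,T))$ with
$$S_Tw+\int_0^TS_{T-s}g(s)\,ds=0,\qquad\|g\|\le C'\|w\|,\tag{3}$$
where $C'$ depends only on $C$ and $T$.

## 3 Main Results

We start with two sufficient conditions.

**Theorem 1.** *Let $M$ be a complete manifold, $\mu$ be a distribution on $M$, and $p\in[1,\infty)$. Assume one of the following:*

*i) $\int k_s(x,x)^{p/2}\,d\mu(x)<\infty$ for all $s>0$.*

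*ii) $\operatorname{Ric}\ge-C(1+\operatorname{dist}(o,\cdot)^2)$ for some $o\in M$ and $C>0$.*

*Then for all $t>0$ the bounded functions in $H_t$ are dense in $L_p(\mu)$. Hence $H_t$ is $(L,\mathrm P)$-rich whenever $\mathrm P_X=\mu$ and $L$ is a continuous $\mathrm P$-integrable Nemitski loss of order $p$.*

In particular, if $k_s$ is bounded for *every* $s>0$, the conclusion holds for all marginals. Our main result shows that boundedness of the kernel actually in use is not enough.

**Theorem 2.** *For all $d\ge2$ and $t_0>0$ there are a smooth complete $d$-dimensional manifold $M$ of finite volume and a finite signed measure $\nu\ne0$ on $M$ such that $k_{t_0}$ is bounded and $S_{t_0/4}\,\nu=0$.*

The restriction on $d$ is necessary, since one-dimensional manifolds are flat. For learning, the failure is as large as it can be:

**Corollary 1.** *On this manifold there is a distribution $\mathrm P$ on $M\times\{-1,1\}$, with absolutely continuous marginal and deterministic labels, that has the following property. For every convex $\psi:\mathbb R\to[0,\infty)$ and every $t\ge t_0$, the loss $L(y,a):=\psi(ya)$ satisfies*
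$$\inf_{f\in H_t}\mathcal R_{L,\mathrm P}(f)=\psi(0)\qquad\text{and}\qquad\mathcal R^*_{L,\mathrm P}=\inf\psi .$$

For the hinge and least squares losses these numbers are $1$ and $0$. Yet the kernel is smooth and bounded, and by Theorem 1 its RKHS is dense in $L_p(\mu)$ for every compactly supported $\mu$. In particular, it is strictly positive definite.

**Corollary 2.** *The manifold of Theorem 2 also has the following properties:*

*i) For no $t>0$ is $S_t$ injective on $L_1(M)$.*

*ii) There are mutually singular distributions $\nu_+,\nu_-$ with $S_t\nu_+=S_t\nu_-$ for all $t\ge t_0/4$.*

*iii) $L_2(M)$ has an orthonormal basis of bounded Laplace eigenfunctions, and some non-zero $u\in L_1(M)$ is orthogonal to all of them.*

Let us describe the construction. On a closed surface, heat can be cancelled in finite time by sources acting far away. We replace these sources by initial data. A source at time $s$ is stored in a thin handle that takes almost exactly time $s$ to drain. The small error is cancelled by new sources still farther away, and so on. Two obstacles must be overcome.

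First, the cost of cancelling an error must stay bounded as the handles degenerate. This is Lemma 1.

Second, delays would add up along nested handles and make $k_t$ unbounded for every $t$. To prevent this, we use handles without delay to write each large feature vector $\Phi_1(z)$ as a linear combination of two bounded ones. The coefficients are large, but their total is controlled by $Z$.

The iteration is modelled on that of Lebeau and Robbiano [11]. Spectral stability under the addition of small handles goes back to Chavel and Feldman [13], and we prove the version we need. The delay comes from the classical concentration of Ornstein–Uhlenbeck hitting times. Our surface has infinite genus, and we do not know whether the curvature bound in Theorem 1 is optimal.

## 4 Proofs

*Proof (of Theorem 1).* The functions $S_t\varphi$, $\varphi\in C_c(M)$, are bounded and lie in $H_t$. If $g\in L_{p'}(\mu)$ annihilates them, then $\nu:=g\mu$ satisfies $S_t\nu=0$. We must show $\nu=0$. Since $S_s\varphi\to\varphi$ boundedly as $s\to0$, this follows once $S_s\nu=0$ for all small $s$.

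Under *i)*, Hölder's inequality gives $\int\|\Phi_s\|\,d|\nu|<\infty$, so $S_s\nu\in L_2$. For $s<t$, injectivity of $S_{t-s}$ on $L_2$ yields $S_s\nu=0$.

Under *ii)*, let $r:=\operatorname{dist}(o,x)$ be large. On $B(x,2r)$ we have $\operatorname{Ric}\ge-C_0r^2$, so volume comparison gives $\operatorname{vol}B(x,1/r)\ge e^{-C_1r^2}$. Let $z$ range over a compact subset of the disc $\Omega:=\{\operatorname{Re}(1/z)>8C_1\}$. The parabolic mean value inequality at scale $1/r$, see [14, Thm. 14.7], gives
$$|S_z\varphi(x)|^2\le Ce^{C_1r^2}\sup_{0\le\sigma\le r^{-2}}\|S_{z-\sigma}\varphi\|^2_{L_2(B(x,1/r))}.$$
The complex Davies–Gaffney estimate [15] states that
$$\|\mathbf 1_AS_z\mathbf 1_{A'}\|\le\exp\big(-\operatorname{dist}(A,A')^2\operatorname{Re}(1/(4z))\big).$$
For large $r$, the ball $B(x,1/r)$ has distance at least $r/2$ from $\operatorname{supp}\varphi$, so $|S_z\varphi(x)|$ is uniformly bounded. For bounded $r$ we use $|S_z\varphi(x)|\le\|\Phi_\delta(x)\|\,\|\varphi\|$, where $0<\delta\le\operatorname{Re}z$.

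Thus $z\mapsto\int S_z\varphi\,d\nu'$ is holomorphic on $\Omega$ for every finite signed measure $\nu'$. If $S_s\nu'=0$ for some $s<1/(8C_1)$, this function vanishes on an interval, hence on $\Omega$, and so $\nu'=0$. Since $S_t$ is a power of such an $S_s$, it is injective as well. □

We now introduce the handles. Let $N$ be a closed surface with finitely many distinct points, the *mouths*, grouped into pairs. Each pair is given a *delay* $s\in[0,1)$, and $s^*$ denotes the largest delay. Assume that the closed discs of some radius $\rho\le1$ around the mouths are flat and disjoint. For $0<\varepsilon\le\rho/2$ put
$$F(r):=\begin{cases}r,&\varepsilon\le r\le\rho,\\[2pt] \varepsilon\exp\Big(\dfrac12-\dfrac{(2\varepsilon-r)^2}{2\varepsilon^2}\Big),&r\le\varepsilon.\end{cases}$$
Replace each disc by the cylinder $[-\ell,\rho]\times\mathbb R/2\pi\mathbb Z$ with metric $dr^2+F(r)^2d\vartheta^2$, where $\ell:=e^{s/\varepsilon^2}$. Glue paired cylinders along $r=-\ell$, the *waist*. The resulting closed surface $N_\varepsilon$ contains $N$ minus the $\varepsilon$-discs. We call the components of $\{r\le\varepsilon\}$ the *handles*, and $\{r<-1\}$ their *far parts*.

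We have $0<F'\le1$. The function $b:=F'/F$ is continuous and decreasing, with $b=1/r$ for $r\ge\varepsilon$ and $b=(2\varepsilon-r)/\varepsilon^2$ otherwise. For $B\ge1/\rho$ define $r_B$ by $b(r_B)=B$. Direct calculation shows
$$\rho-r_B\le2B,\qquad F(r_B)\ge B^{-1}e^{-\varepsilon^2B^2}.\tag{4}$$
If $r_B\ge-\ell$, then on $[-\ell,r_B]$ we have
$$B\int|v|^2F\le\int|v|^2F'\le|v(r_B)|^2F(r_B)+2\int|vv'|F,$$
and therefore
$$\int_{-\ell}^{r_B}|v|^2F\le2|v(r_B)|^2+\frac4{B^2}\int_{-\ell}^{r_B}|v'|^2F.\tag{5}$$
For $\varepsilon\le\delta\le\rho$, the part $\{r\le\delta\}$ of a cylinder has area at most $2\pi\delta^2$, since $F\le\delta F'$ there.

On a handle with mouths $z,z'$ we need two rotation invariant functions. The first is the *depth*
$$D:=\int_r^\varepsilon b^{-1}=\varepsilon^2\log(2-r/\varepsilon).$$
It is largest at the waist, where it tends to $s$ as $\varepsilon\to0$. The second is the function $\alpha$ that equals $1$ at the end belonging to $z$, equals $0$ at the other end, and whose derivative along the handle is proportional to $1/F$. It takes every value in $[0,1]$ and equals $1/2$ at the waist.

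**Lemma 1.** *Let $\omega\subset N$ be a disc disjoint from the $\rho$-discs. Then the union of $\omega$ and the far parts satisfies (2) on $N_\varepsilon$, with a constant independent of $\varepsilon$. If there are no mouths, the constant depends on the metric only through its Lipschitz bounds.*

*Proof.* Let $u=\sum_{\lambda_j\le\lambda}a_je_j$ on $N_\varepsilon$ with $\|u\|=1$, and put
$$U(x,\zeta):=\sum a_j\frac{\sinh(\sqrt{\lambda_j}\,\zeta)}{\sqrt{\lambda_j}}\,e_j(x),\qquad\zeta\in\mathbb C,$$
where the quotient means $\zeta$ if $\lambda_j=0$. Let $G$ be $N$ minus the open $\rho$-discs, and $G'$ be $N$ minus the closed $\rho/2$-discs.

For fixed $\operatorname{Im}\zeta$, the function $U$ is harmonic in $(x,\operatorname{Re}\zeta)$. Interior estimates thus bound $U$ and $\nabla_xU$ by $Ce^{C\sqrt\lambda}$ on $G\times\{|\zeta|\le20\}$. We combine (1) with the two-constants theorem on $\{|\zeta|<20\}\setminus[2,3]$. With a new $\theta>0$, this gives
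$$|U|+|\nabla_xU|\le\sigma:=Ce^{C\sqrt\lambda}\|u\|^\theta_{L_2(\omega)}\qquad\text{on }G\times\{|\zeta|\le10\}.\tag{6}$$
In particular, $|u|\le\sigma$ on $G$.

Fix a cylinder, let a subscript $m$ denote the $m$-th Fourier coefficient in $\vartheta$, and put $B:=4\sqrt\lambda+1/\rho$. The set
$$I_m:=\{r\in[-1,\rho]:\ b(r)\le B,\ |m|\le BF(r)\}$$
is empty or an interval ending at $\rho$. It is empty if $|m|>B$. On $I_m$ let $Y_0(r,\xi)$ and $Y_1(r,\xi)$ solve
$$Y''+bY'-m^2F^{-2}Y=-\xi Y$$
with data $(1,0)$ and $(0,1)$ at $\rho$. Gronwall's lemma for $|Y'|+(B+\sqrt{|\xi|})|Y|$ gives $|Y_i|\le e^{4B+2\sqrt{|\xi|}}$. The Taylor coefficients in $\xi$ therefore satisfy $|Y_{i,l}|\le e^{4B}(e/l)^{2l}$, where the last factor is $1$ for $l=0$.

The coefficient $(e_j)_m$ solves this equation with $\xi=\lambda_j$, and $\partial_\zeta^{2l+1}U(\cdot,0)=\sum a_j\lambda_j^le_j$. Hence
$$u_m(r)=\sum_{l\ge0}\Big(Y_{0,l}(r)\,\partial_\zeta^{2l+1}U_m(\rho,0)+Y_{1,l}(r)\,\partial_\zeta^{2l+1}\partial_rU_m(\rho,0)\Big).$$
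By (6), both derivatives are at most $\sigma(2l+1)!\,10^{-2l}$. Since $(2l)!\le(2l)^{2l}$ and $2e<10$, we obtain $|u_m|\le Ce^{4B}\sigma$ on $I_m$.

If $r_B\in I_m$, the rest of $[-1,\rho]$ is covered by (5). Otherwise $|m|>BF$ on all of the rest. In both cases,
$$\int_{-1}^\rho|u_m|^2F\le4\sup_{I_m}|u_m|^2+\frac4{B^2}\int_{-\ell}^\rho\big(|u_m'|^2+m^2F^{-2}|u_m|^2\big)F,$$
with $\sup\emptyset:=0$. We sum over $m$ and the cylinders, and use $\|\nabla u\|^2\le\lambda$. This yields
$$1\le Ce^{C\sqrt\lambda}\|u\|_{L_2(\omega)}^{2\theta}+\tfrac14+\|u\|^2_{L_2(\text{far parts})},$$
which implies (2). □

**Lemma 2.** *The surface $N_\varepsilon$ has at most $C(1+\lambda)^{3/2}$ eigenvalues in $[0,\lambda]$. For each $t>s^*$ and all small $\varepsilon$, its normalized eigenfunctions satisfy $\|e_j\|_\infty\le C_te^{t\lambda_j}$. The constants do not depend on $\varepsilon$ or $j$.*

*Proof.* For the first claim we use Neumann bracketing along the circles $r=\rho$ and the waists. The fixed piece $G$ contributes $O(1+\lambda)$ eigenvalues. On a cylinder, modes with $m^2>\lambda$ contribute none, because $F\le1$.

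For the other modes put $B:=3\sqrt\lambda+1/\rho$. By (4), we can cut $\{b\le B\}$ into $O(B^2)$ intervals of length at most $1/B$. On each of them $F$ varies by a factor of at most $e$. If $v$ vanishes at all their endpoints, Poincaré's inequality and (5) give $\int|v|^2F\le4B^{-2}\int|v'|^2F$. Since $B^2/4>\lambda$, each mode contributes $O(B^2)$ eigenvalues. This proves the first claim.

Now let $\lambda:=\lambda_j$ and $B\ge\max\{2\sqrt\lambda,1/\rho\}$. By (4) and $|F'|\le1$, each point outside $\{b>B\}$ is the centre of a coordinate disc of radius $cB^{-1}e^{-\varepsilon^2B^2}$ on which the metric is uniformly elliptic. Local boundedness of solutions [10, Thm. 8.17] gives
$$|e_j|\le CBe^{\varepsilon^2B^2}\qquad\text{outside }\{b>B\}.\tag{7}$$

Consider a non-empty band $\{b\ge B\}$ around a waist. Let $v$ solve $(Fv')'=-\lambda Fv$ with $v(-\ell)=1$ and $v'(-\ell)=0$, and extend it symmetrically across the waist. Put $w:=-v'/v$ and $q:=1/b$. Then $w'=\lambda+w^2-bw$. The function $2\lambda q$ is a supersolution of this equation, because $q'\ge0$ and $4\lambda q^2\le1$. Hence $0\le w\le2\lambda q$, and $v$ stays positive. Integrating $w=\lambda q+qw^2-qw'$, the last term by parts, we find
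$$\Big|\log\frac{v(r)}{v(r_B)}-\lambda\int_r^{r_B}q\Big|\le\frac\lambda{B^2}\Big(3+4\lambda\int_r^{r_B}q\Big).\tag{8}$$

The quotient $h:=e_j/v$ solves $\operatorname{div}(v^2\nabla h)=0$, so it obeys the maximum principle on the band. Take $B:=A\sqrt\lambda+1/\rho$ with $A\ge2$. Since $\int_{-\ell}^{r_B}q\le s^*+o(1)+B^{-2}$ as $\varepsilon\to0$, (7) and (8) give
$$\|e_j\|_\infty\le CB\exp\Big(\varepsilon^2B^2+\lambda(1+4A^{-2})(s^*+o(1))\Big).$$
It remains to choose $A$ large and then $\varepsilon$ small. □

**Lemma 3.** *Along some sequence $\varepsilon\to0$, the spaces $L_2(N_\varepsilon)$ can be identified unitarily with $L_2(N)$ so that the following hold:*

*i) The area and the number $Z$ of $N_\varepsilon$ converge to those of $N$. Moreover, $S_t^\varepsilon g\to S_tg$ for all $t\ge0$ and all $g\in L_2(N)$ vanishing near the mouths.*

*ii) For each $t>s^*$ we have $\Phi^\varepsilon_t(x)-\Phi_t(x)\to0$ uniformly off the handles. Uniformly on the handle with mouths $z,z'$ we have*
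$$\Phi_t^\varepsilon(x)-\alpha(x)\,\Phi_{t-D(x)}(z)-(1-\alpha(x))\,\Phi_{t-D(x)}(z')\to0.\tag{9}$$

*Proof.* Points have capacity zero, so functions vanishing near the mouths are dense in $H^1(N)$. The min-max principle gives $\limsup\lambda_j^\varepsilon\le\lambda_j$. By Lemma 2 and interior estimates, we may pass to a sequence along which each $\lambda_j^\varepsilon$ converges, and each $e_j^\varepsilon$ stays bounded and converges locally uniformly off the mouths to some $e_j$.

The area bound for $\{r\le\delta\}$ shows that the $e_j$ are orthonormal. They have finite energy and satisfy the eigenvalue equation off the mouths, hence on $N$. Applying min-max again, we see that $\lambda_j^\varepsilon\to\lambda_j$ and that $(e_j)$ is an eigenbasis. We identify $e_j^\varepsilon$ with $e_j$.

The convergence of $Z$ follows from the eigenvalue count. The coefficients of $g$ converge and its norm is unchanged, so $g$ converges in norm under the identification. This gives *i)*.

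For *ii)*, fix $j$ and a small $\delta>0$, and consider the band $\{r\le\delta\}$, which corresponds to $B=1/\delta$. Extend $D$ and $\alpha$ by constants to $\varepsilon\le r\le\delta$. Let $v$ be as in Lemma 2 for the eigenvalue $\lambda_j^\varepsilon$. By (8),
$$v/v(\delta)=\exp\big(\lambda_j^\varepsilon D+O(\delta^2)\big).$$
Define $\alpha_v$ on the band like $\alpha$, with $1/(Fv^2)$ in place of $1/F$. It solves $\operatorname{div}(v^2\nabla\alpha_v)=0$. By the maximum principle,
$$\big|e_j^\varepsilon\,v(\delta)/v-\alpha_ve_j(z)-(1-\alpha_v)e_j(z')\big|$$
is largest on the circles $r=\delta$. There it tends to $0$ if first $\varepsilon\to0$ and then $\delta\to0$.

Next we check that $\alpha_v-\alpha\to0$ uniformly. We have $F(-3\ell/4)/F(-\ell/2)\le e^{-\ell/(4\varepsilon)}$, and $v$ is bounded above and below independently of $\varepsilon$. So the normalized measures $dr/F$ and $dr/(Fv^2)$ both concentrate on $\{r\le-\ell/2\}$. On this set $\log v$ varies by at most $2\lambda_j^\varepsilon\varepsilon^2\log2$, since $w\le2\lambda_j^\varepsilon q$. This proves the claim.

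Consequently,
$$e_j^\varepsilon-e^{\lambda_jD}\big(\alpha e_j(z)+(1-\alpha)e_j(z')\big)\to0$$
uniformly on the handle, and $e_j^\varepsilon-e_j\to0$ uniformly off the handles. This is *ii)* for each coefficient of $\Phi^\varepsilon_t(x)=\sum_je^{-t\lambda^\varepsilon_j}e^\varepsilon_j(x)e^\varepsilon_j$. Lemma 2, applied with an exponent in $(s^*,t)$, bounds the tails uniformly. □

**Lemma 4.** *Let a sequence of metrics on $N$ converge uniformly to the given one, with uniform Lipschitz bounds. Then each disc satisfies (2) uniformly. Along a subsequence, Lemma 3 holds with no mouths and $s^*=0$.*

*The metrics can be chosen flat near finitely many given points, with changes only near these points. Alternatively, they can be chosen smooth, with changes only near the set where the given metric is not smooth.*

*Proof.* The first claim is contained in Lemma 1. By min-max, the ratios of corresponding non-zero eigenvalues tend to $1$ uniformly. Elliptic regularity gives $\|e_j\|_{H^2}\le C(1+\lambda_j)$ uniformly, and $H^2(N)$ embeds compactly into $C(N)$. So the eigenfunctions converge uniformly along a subsequence, and we conclude as above.

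To flatten a metric $\gamma$ at $z$, take $\gamma+\chi(m(\cdot-z))(\gamma(z)-\gamma)$ in a chart, where $\chi$ is a cut-off function and $m\to\infty$. To smooth it, mollify locally. □

A *relation* on a closed surface consists of an end time $\tau\in(0,1)$, finitely many *sources* $(c_i,x_i,s_i)$ with $0\le s_i<\tau$, and a square integrable *control* $g$, such that
$$\sum_ic_i\Phi_{\tau-s_i}(x_i)+\int_0^\tau S_{\tau-s}g(s)\,ds=0.\tag{10}$$
It remains valid for larger $\tau$ if $g$ is extended by zero.

Suppose that along a sequence of surfaces and data the left side of (10) only tends to $0$, and that certain sets satisfy (2) uniformly. Then (3) *repairs* the relation. Namely, for any fixed $\tau'\in(\tau,1)$ we obtain (10) with end time $\tau'$ by adding a control on these sets during $(\tau,\tau')$, and the norm of this control tends to $0$.

**Lemma 5.** *There are a constant $K$, smooth closed surfaces $M_n$, $n\ge1$, with base point $o$, and finitely supported signed measures $\nu_n$ on $M_n$, with the following properties. Here $|x|:=\operatorname{dist}(o,x)$.*

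*i) $M_n$ has area less than $1$, and $\sup_x\|\Phi_2(x)\|<K$.*

*ii) Some $p\in M_n$ satisfies $|p|>n+1$ and $\|\Phi_1(p)\|<K-1$.*

*iii) The atoms of $\nu_n$, taken at time $0$, are the sources of a relation. Its control vanishes outside $\{|x|>n\}$ and satisfies $\|g\|Z^{1/2}<2^{-n}$.*

*iv) $M_{n+1}$ arises from $M_n$ by changes in a compact subset of $\{|x|>n\}$. The atoms of $\nu_n$ survive, and their distances from $o$ grow by less than $2^{-n}$.*

*v) $\nu_1$ is a non-zero multiple of $\delta_o$. The measure $\nu_{n+1}-\nu_n$ is carried by new points and has total variation less than $2^{1-n}$.*

*Proof.* Let $M_1$ be a long thin flat torus, and choose $K$ large. By Lemma 1 and (3), the function $\Phi_{1/4}(o)$ can be controlled to zero from $\{|x|>1\}$ during $(1/4,1/2)$. A small multiple of this relation gives *iii)*.

Given $M_n$, we construct $M_{n+1}$ in three steps. Each change of metric uses Lemma 4, and each addition of handles uses Lemmas 1 and 3. Every time, we go far enough along the sequence to preserve the finitely many strict inequalities in question, and then repair the relation. Mouths are always distinct points of $\{|x|>n\}$. They differ from $p$ and from the atoms of $\nu_n$, and lie outside the closure of the disc $\omega$ chosen in Step 1.

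*Step 1: replacing the control by point sources.* Choose a disc $\omega$ with $\overline\omega\subset\{|x|>n+1\}\setminus\{p\}$, so small that $\|g\mathbf 1_\omega\|Z^{1/2}<2^{-n-1}$. Enlarge $\tau$ slightly, so that $\Phi_{\tau-s}(z)$ is uniformly continuous in $(z,s)$ on the support of $g$.

Approximate the contribution of $g$ outside $\overline\omega$ to (10) by a Riemann sum $\sum c_i\Phi_{\tau-s_i}(z_i)$. Since $\iint|g(z,s)|\,\|\Phi_1(z)\|\,dz\,ds\le\|g\|Z^{1/2}$, fine sums satisfy
$$\sum|c_i|\,\|\Phi_1(z_i)\|<2^{-n}.\tag{11}$$
We may take the $z_i$ to be admissible mouths. After repair from $\omega$, we have a relation with the additional sources $(c_i,z_i,s_i)$. Its control lives on $\omega$ and satisfies
$$\|g\|Z^{1/2}<2^{-n-1}.\tag{12}$$

*Step 2: moving the new sources to points with $\|\Phi_1\|<K$.* Choose points $p_i$ near $p$ with $\|\Phi_1(p_i)\|<K-1$. Flatten the metric near all $z_i$ and $p_i$, and put $\alpha_i:=1/\|\Phi_1(z_i)\|$. Since $\Phi_1(z_i)$ has integral $1$ and the area is less than $1$, we have $\alpha_i\in(0,1)$.

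Join $z_i$ to $p_i$ by a handle of delay $0$. On it choose $z_i'$ with $\alpha(z_i')=\alpha_i$ and $p_i'$ with $\alpha(p_i')=0$. By (9), for each $t>0$,
$$\frac1{\alpha_i}\Phi^\varepsilon_t(z_i')-\frac{1-\alpha_i}{\alpha_i}\Phi_t^\varepsilon(p_i')\to\Phi_t(z_i).$$
Replace the source at $z_i$ by the corresponding two sources, at the same time $s_i$, and repair. These handles have no far parts, so the control still lives on $\omega$.

By (11), the absolute values of the new coefficients sum to less than $2^{1-n}$. By (9), we have $\|\Phi_1\|<K$ at $z_i'$ and $p_i'$. Moreover $D\to0$ uniformly, so (9) and convexity of the norm preserve *i)*.

*Step 3: moving the new sources to time $0$.* Split each source $(c,x,s)$ from Step 2 into two sources with coefficient $c/2$ at distinct points close to $x$, and repair. Flatten the metric near these two points and join them by a handle of delay $s$. If $x'$ lies on its waist, then (9) shows that $c\,\Phi_\tau^\varepsilon(x')$ converges to the contribution of the two sources to (10). Replace them by $(c,x',0)$.

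Simultaneously, attach a handle of delay $0$ whose two flattened mouths are close to $p$, and let $p'$ be a point on its waist. Repair from $\omega$ and the far parts. Finally, smooth the metric and repair once more. This defines $M_{n+1}$ and $\nu_{n+1}$.

Property *v)* holds by Step 2. At all mouths of Step 3 we have $\|\Phi_1\|<K$, and for small $\varepsilon$ we have $2-D\ge1$ on the handles. So (9) gives *i)*, and it also gives $\|\Phi_1(p')\|<K-1$. Inequality (12) persists, since $Z$ converges and the repairs tend to zero.

It remains to check the distances. Changes of metric alter them by factors tending to $1$. Handles increase the distance between fixed points by $o(1)$, since curves can go around the $\varepsilon$-discs. This gives *iv)*.

A curve from $o$ has length greater than $n$ when it first enters a new handle. It needs additional length greater than $1$ to reach a far part or a waist, and greater than $2$ to cross the handle. Hence $\overline\omega$, the mouths near $p$, and the closures of the far parts lie in $\{|x|>n+1\}$. In particular $|p'|>n+2$. This proves *ii)* and *iii)*. □

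*Proof (of Theorem 2).* By *iv)*, the ball $B(o,n)$ of $M_n$ is also the ball of radius $n$ in every later surface. Let $M$ be the increasing union of these balls. It is a smooth surface of area at most $1$. Its closed balls around $o$ are compact, so it is complete.

By *iv)*, each atom eventually lies in one of the balls. By *v)*, the atoms define a finite signed measure $\nu$ on $M$ with $\nu(\{o\})\ne0$.

Let $k_t^R$ be the Dirichlet heat kernel of $B(o,R)$. It is bounded by the heat kernel of $M_n$ for $n\ge R$, and it increases to $k_t$ as $R\to\infty$. Thus *i)* gives $k_4(x,x)\le K^2$, so $k_4$ is bounded.

Since $S_11=1$ on $M$ and on each $M_n$, every $\varphi\in C_c(M)$ satisfies
$$|S_1^{M_n}\varphi(x)-S_1\varphi(x)|\le2\|\varphi\|_\infty\Big(1-\int k_1^R(x,x')\,dx'\Big)$$
for $n\ge R$ and large $R$, and the right side tends to $0$ as $R\to\infty$. Hence $S_1^{M_n}\varphi\to S_1\varphi$ pointwise and boundedly. By *v)* and *iii)*,
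$$\Big|\int S_1\varphi\,d\nu\Big|=\lim_n\Big|\int S_1^{M_n}\varphi\,d\nu_n\Big|\le\lim_n2^{-n}\|\varphi\|=0.$$
So $S_1\nu=0$, which settles the case $d=2$, $t_0=4$. For $d>2$, take the product of $M$ with a flat torus, and of $\nu$ with its volume measure. Rescaling the metric gives every $t_0$. □

*Proof (of Corollary 1).* For small $s>0$, the function $u:=S_s\nu\in L_1(M)$ is non-zero. We normalize it by $\|u\|_1=1$. For $t\ge t_0$ the kernel $k_t$ is bounded, and the $H_t$-valued integral $\int k_t(\cdot,x)u(x)\,dx$ equals $S_tu=0$. By the reproducing property,
$$\int fu\,dx=0,\qquad f\in H_t.\tag{13}$$
Let $\mathrm P_X:=|u|\,dx$ and $y:=\operatorname{sign}u(x)$. For $f\in H_t$, Jensen's inequality gives
$$\mathcal R_{L,\mathrm P}(f)\ge\psi\Big(\int fu\,dx\Big)=\psi(0),$$
with equality for $f=0$. On the other hand, $a\operatorname{sign}u$ has risk $\psi(a)$ for every $a\in\mathbb R$. □

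*Proof (of Corollary 2).* Some power of each $S_t$ annihilates the function $u$ above, which gives *i)*. The semigroup preserves total mass, so $\nu(M)=0$, and the normalized positive and negative parts of $\nu$ give *ii)*. Finally, $S_{t_0}$ has a bounded kernel on a space of finite volume, so it is compact. Its eigenfunctions form an orthonormal basis and belong to $H_{t_0}$. They are therefore bounded, and (13) gives *iii)*. □

## References

1. Steinwart, I., Hush, D., Scovel, C.: Function classes that approximate the Bayes risk. In: Learning Theory (COLT 2006). Springer (2006) 79–93
2. Lafferty, J., Lebanon, G.: Diffusion kernels on statistical manifolds. J. Mach. Learn. Res. **6** (2005) 129–163
3. Sriperumbudur, B., Fukumizu, K., Lanckriet, G.: Universality, characteristic kernels and RKHS embedding of measures. J. Mach. Learn. Res. **12** (2011) 2389–2410
4. Cribeiro-Ramallo, J., Kalinke, F., Szabó, Z.: Unbounded characteristic and universal kernels. arXiv:2610.09731 (2026)
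5. Steinert, F., Said, S., Mostajeran, C.: Universal kernels via harmonic analysis on Riemannian symmetric spaces. arXiv:2506.19245 (2025)
6. Dong, H., Zhang, Q.S.: Time analyticity for the heat equation and Navier–Stokes equations. J. Funct. Anal. **279** (2020), arXiv:1907.01687
7. Li, P.: Uniqueness of $L^1$ solutions for the Laplace equation and the heat equation on Riemannian manifolds. J. Differential Geom. **20** (1984) 447–457
8. Grigor'yan, A.: Heat Kernel and Analysis on Manifolds. AMS (2009)
9. Alessandrini, G., Rondi, L., Rosset, E., Vessella, S.: The stability for the Cauchy problem for elliptic equations. Inverse Problems **25** (2009) 123004
10. Gilbarg, D., Trudinger, N.: Elliptic Partial Differential Equations of Second Order. 2nd edn. Springer (1983)
11. Lebeau, G., Robbiano, L.: Contrôle exact de l'équation de la chaleur. Comm. Partial Differential Equations **20** (1995) 335–356
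12. Miller, L.: A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups. Discrete Contin. Dyn. Syst. Ser. B **14** (2010) 1465–1485
13. Chavel, I., Feldman, E.: Spectra of manifolds with small handles. Comment. Math. Helv. **56** (1981) 83–102
14. Li, P.: Geometric Analysis. Cambridge University Press (2012)
15. Coulhon, T., Sikora, A.: Gaussian heat kernel upper bounds via the Phragmén–Lindelöf theorem. Proc. London Math. Soc. **96** (2008) 507–544
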